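# A TIGHT HELLY-TYPE THEOREM FOR SCHEDULING ON UNIFORM PROCESSORS: HOW MANY SIZE CLASSES MUST BE KEPT WHOLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group the jobs of a makespan problem by size into octaves, that is, ranges of ratio two. Relax the problem by keeping the jobs of $h$ chosen octaves whole, and letting every other job be split among the machines that could finish it by the deadline. Suppose that the deadline can be met for every choice of $h$ octaves. How large must $h$ be to guarantee a genuine schedule within a factor $1+\varepsilon$ of the deadline? For identical machines $O(\log(1/\varepsilon))$ octaves suffice. We prove that for uniform machines the answer is independent of the numbers of jobs and machines, and equals $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ for small $\varepsilon$. The lower bound comes from an instance with $(1/\varepsilon)^{\Omega(1/\varepsilon)}$ distinct speeds. Its deadline cannot be met even if all machines are accelerated by a factor $1+\varepsilon$, but it can be met if just the machines of any one speed are accelerated by $1+256\varepsilon$.

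**Key words.** scheduling, dual approximation, Helly-type theorems, integrality gaps

## 1. Introduction

We are given $n$ jobs with processing requirements $p_1,\dots,p_n$ and $m$ machines with speeds $s_1,\dots,s_m$. A machine of speed $s$ that receives total requirement $P$ finishes at time $P/s$, and we want the last machine to finish as early as possible. This is the problem $Q\|C_{\max}$, for which Hochbaum and Shmoys [HS2] gave the first polynomial approximation scheme. Their scheme tests a proposed deadline. It either finds a schedule that overruns the deadline by a factor of at most $1+\varepsilon$, or certifies that the deadline cannot be met. We ask how many scales of the instance such a certificate has to treat together.

For identical machines the answer is in [HS1]. Only jobs longer than $\varepsilon$ times the deadline need to be regarded as indivisible, and these lie in $O(\log(1/\varepsilon))$ octaves. When speeds differ, a job that is negligible on one machine may fill another, and [HS2] runs a single dynamic program through all the scales.

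Later schemes are much faster [J1], [JKV], [BBJMS]. That of Jansen [J2] uses $2^{O((1/\varepsilon)\log(1/\varepsilon))}+O(n+m)$ arithmetic operations, and the exponential time hypothesis excludes an exponent $(1/\varepsilon)^{1-\delta}$ for any $\delta>0$ [CJZ]. These schemes still solve one linear or integer program that links all the scales. Discarding very slow machines, as in [BBJMS], leaves $O(\log(m/\varepsilon))$ relevant octaves, and this is the best earlier bound known to us. For $\ell_p$ norms of the loads, on the other hand, Epstein and Levin [EL] use shifting to divide the problem into parts of bounded range. One might therefore expect a modest number of octaves to suffice for the makespan too.

We show that a bounded number suffices, but that this number is $(1/\varepsilon)^{\Theta(1/\varepsilon)}$. The upper bound needs only sets of consecutive octaves, while the lower bound holds for arbitrary sets. We also identify the parameter responsible. Suppose that the total speed of the machines above a threshold grows by a factor of at most $\rho$ whenever the threshold is halved. Then, for small $\varepsilon$ and for $\rho$ above an absolute constant, the answer is $(1/\varepsilon)^{\Theta(\min\{\log\rho,\,1/\varepsilon\})}$.

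Several of our tools are borrowed. The classification of jobs relative to a machine and the greedy treatment of small jobs come from [HS2]. The description of a machine's contents by pairwise merges is due to Berndt, Deppert, Jansen and Rohwedder [BDJR] and to Jansen [J2]. Sanders, Sivadasan and Skutella [SSS] applied the sensitivity theorem of [CGST] to makespan scheduling.

The closest relative of our example is the construction of Deppert, Fischer, Mathwieser and Verschae [DFMV] for online scheduling on identical machines. It propagates a change through $\Theta(1/\varepsilon)$ groups of machines whose numbers double. Our chain also uses doubling, but it must cross exponentially many scales, so its later jobs are far smaller than the error permitted on its earlier machines.

## 2. A framework for local certificates

Fix the deadline to be 1. As in [HS2], we view the jobs as *pieces* and the machines as *bins* of sizes $s_1\ge\dots\ge s_m$. A packing is *truly feasible* if each bin $i$ has load at most $s_i$, and *$\varepsilon$-relaxed* if each has load at most $(1+\varepsilon)s_i$. Logarithms are binary.

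An *octave* is a range $[2^e,2^{e+1})$ with $e$ an integer. For a set $A$ of octaves, an *$A$-packing* is an array of fractions $f_{ij}\ge0$ such that:

1. $\sum_i f_{ij}=1$ for each piece $j$, and $\sum_j p_jf_{ij}\le s_i$ for each bin $i$;
2. $f_{ij}=0$ whenever $p_j>s_i$;
3. $f_{ij}\in\{0,1\}$ whenever $p_j$ lies in an octave of $A$.

A set $A$ that admits no $A$-packing witnesses that there is no truly feasible packing. Call an instance *$h$-locally feasible* if it has an $A$-packing for every $A$ with $|A|\le h$. The case $h=0$ is the linear program of Lenstra, Shmoys and Tardos [LST], whose feasibility implies a 1-relaxed packing.

Let $C(\sigma)$ be the total size of the bins of size at least $\sigma$. The instance has *growth at most $\rho$* if $C(\sigma/2)\le\rho\,C(\sigma)$ for all $0<\sigma\le s_1$. Define $h(\varepsilon,\rho)$ to be the least $h$ such that every $h$-locally feasible instance of growth at most $\rho$ has an $\varepsilon$-relaxed packing. The choice $\rho=\infty$ imposes no restriction.

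The two earlier bounds are easy to express in these terms. If all bins have size $s$, let $A$ consist of the octaves meeting $(\varepsilon s,s]$. Keep the pieces of these octaves where an $A$-packing puts them, and add each other piece to a bin that is not yet full. The result is $\varepsilon$-relaxed. For general bins, those smaller than $\varepsilon s_1/m$ can be emptied into bin 1. The same argument, with the octaves meeting $[\varepsilon^2s_1/m,s_1]$, then gives an $O(\varepsilon)$-relaxed packing.

Sections 3 and 4 prove the two halves of the following result.

**THEOREM 1.** *There are absolute constants $c_1,c_2>0$ such that, for $0<\varepsilon\le2^{-17}$ and $2^{22}\le\rho\le\infty$,*
$$(1/\varepsilon)^{c_1\mu}\le h(\varepsilon,\rho)\le(1/\varepsilon)^{c_2\mu},\qquad\text{where }\mu=\min\{\log\rho,\,1/\varepsilon\}.$$

For a scheduling instance, let $T_h$ be the least $T$ for which the bins $Ts_1,\dots,Ts_m$ give an $h$-locally feasible instance. This is a lower bound on the optimal makespan. It is within a factor $1+\varepsilon$ of the optimum on all instances exactly when $h\ge h(\varepsilon,\infty)$. Inverting Theorem 1 gives its rate of convergence.

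**COROLLARY 1.** *As $h\to\infty$, the worst-case ratio of the optimal makespan to $T_h$ is $1+\Theta(\log\log h/\log h)$.*

## 3. An infeasible instance with no small witness

The example is a pigeonhole principle arranged along a path. There are $I+1$ groups of pieces, and each contains some pieces that are slightly too long. Between every two consecutive groups is a type of bin, which can take the long pieces of either neighbor but not of both. There are only $I$ types, so the long pieces cannot all be placed. Help at any one point of the path removes the obstruction.

The difficulty is to preserve this argument when every bin is stretched. Sizes shrink along the path, so the extra space in one early bin can hold a great many late pieces. We make the multiplicities grow so quickly that this space remains insufficient for exponentially many steps.

Fix an integer $g\ge4$, put $K=8^g$, and fix an integer $r$ with $20\le r\le K/60$. Let
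$$L=2^{r(g-2)},\qquad I=2rL,\qquad u_t=8^{-t}.$$
Write each index $i\in\{0,\dots,I\}$ as $i=2rt+j$ with $0\le j<2r$. We call $t$ its *level* and $j$ its *position*. Set
$$a_i=(K+10j)u_t,\qquad N_i=2^{\lceil i/2\rceil},\qquad(\delta_i,\nu_i)=\begin{cases}(2u_t,\,2)&i\text{ even},\\(u_t,\,1)&i\text{ odd}.\end{cases}$$
Note that $N_{i+1}=\nu_iN_i$.

*Pieces.* Group $i$ has $N_i$ *long* pieces of size $a_i+\delta_i$. If $0<i<I$, it also has $N_i$ *short* pieces of size $a_i$. All pieces of level $t$ lie in the octave $[Ku_t,2Ku_t)$.

*Bins.* For $0\le i<I$ there are $N_i$ bins of type $i$, each of size
$$b_i=a_i+\nu_ia_{i+1}+\max\{\delta_i,\ \nu_i\delta_{i+1}\}.$$

A *standard set* for type $i$ consists of one piece of group $i$ and $\nu_i$ pieces of group $i+1$. A bin of position $2r-1$ is called a *link*, because its standard set meets two levels. The maximum in $b_i$ equals $u_t$ for a link and $2u_t$ otherwise.

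Let $c\in\{1,2,3\}$ be the number of level-$t$ pieces in a standard set for a type $i$ of level $t$. From $60r\le K$ we get
$$cKu_t<b_i<((c+1)K-1)u_t.\tag{1}$$
For fixed $t$ and $c$, the size $b_i$ increases with the position. Hence different types have different sizes.

**LEMMA 1.** (a) *If the bins of any one type are enlarged by a factor $1+1/K$, a truly feasible packing exists.*

(b) *The original instance is $(L-1)$-locally feasible.*

*Proof.* Choose a type $i$, and give every bin a standard set as follows.

- A bin of type $i'<i$ gets a long piece of group $i'$ and short pieces of group $i'+1$.
- A bin of type $i'>i$ gets a short piece of group $i'$ and long pieces of group $i'+1$.
- A bin of type $i$ gets long pieces only.

Every piece is used exactly once. Only the bins of type $i$ overflow, each by $\min\{\delta_i,\nu_i\delta_{i+1}\}$. By (1) this is at most $b_i/K$, which proves (a).

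For (b), a set of fewer than $L$ octaves misses the octave of some level $t<L$. Use the packing above with $i=2rt$. It has $2^{rt}$ overfull bins, each with excess $2u_t$. Each of the $2^{r(t+1)}$ links of level $t$ has free space $u_t-2u_{t+1}=3u_t/4$, and is larger than a piece of group $i$. Cut the excess from the group-$i$ piece in each overfull bin, and spread it evenly over these links. ∎

Now assume that $\varepsilon\le1/(32K)$. By (1), stretching a bin of level $t$ by $1+\varepsilon$ adds less than $u_{t+1}$ to its size.

We exclude an $\varepsilon$-relaxed packing by a weighting argument. Put $\omega_t=2^{-rt}$. Every piece of group $i=2rt+j$ has *base weight*
$$w_i=\bigl(60r^2-4(2r-1-j)^2\bigr)\omega_t,$$
and a long piece carries an additional *surcharge* $1/N_i\le\omega_t$. Thus each piece of level $t$ has base weight at least $44r^2\omega_t$ and total weight at most $64r^2\omega_t$.

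Since $\omega_t/u_t$ decreases with $t$, a set of pieces of levels at least $t'$ and of total size at most $v$ weighs at most
$$64r^2\omega_{t'}\cdot\frac{v}{Ku_{t'}}.\tag{2}$$
We will also use the inequality $2^{11}r^2\le2^r$, which holds for $r\ge20$.

**LEMMA 2.** *If type $i$ has level $t$, then any set of pieces of total size at most $(1+\varepsilon)b_i$ weighs at most*
$$w_i+\nu_iw_{i+1}+1/N_i+192r^2\omega_{t+g}.$$

*Proof.* By (1), the set has size less than $(c+1)Ku_t\le4Ku_t$. It therefore contains no piece of level less than $t$, and at most $c$ pieces of level $t$. By (2), its pieces of levels at least $t+1$ weigh at most $\omega_t$ in total, and those of levels at least $t+2$ weigh at most $8\omega_{t+1}$.

Let $S$ be the multiset of positions of the level-$t$ pieces in a standard set. It is $\{j,j+1,j+1\}$, $\{j,j+1\}$ or $\{2r-1\}$. Let $w(S)\le w_i+\nu_iw_{i+1}$ be the base weight of those pieces.

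*Case 1: the positions of the level-$t$ pieces in the set do not form $S$.* We claim that their base weight is at most $w(S)-4\omega_t$.

If there are fewer than $c$ of them, the shortfall is at least $(44c-60(c-1))r^2\omega_t\ge12r^2\omega_t$.

If there are exactly $c$, their positions have sum at most that of $S$. This is immediate for a link. For any other bin, a larger sum would need $10u_t$ of extra space, and less than $3u_t$ is available. So the numbers $2r-1-j'$, as $j'$ ranges over their positions, are nonnegative integers whose sum is at least the corresponding sum for $S$. For $S$ these integers differ from one another by at most one, so $S$ uniquely minimizes the sum of their squares. Any other multiset increases that sum by at least one, which proves the claim.

Surcharges on level $t$ add at most $3\omega_t$, and later levels add at most $\omega_t$. Hence the set weighs at most $w(S)$.

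*Case 2: the bin is a link, and the set has a piece of group $i$ but none of level $t+1$.* The weight is at most $w_i+1/N_i+8\omega_{t+1}$, and $8\omega_{t+1}\le w_{i+1}$.

*Case 3: neither of the above.* The set then contains a standard set. For a link, this is because the space beside the piece of group $i$ is less than $a_{i+1}+9u_{t+1}$, so a piece of level $t+1$ in it must have position 0.

The piece of group $i$ and a piece of group $i+1$ cannot both be long, since
$$\delta_i+\delta_{i+1}>\max\{\delta_i,\nu_i\delta_{i+1}\}+u_{t+1}.$$
So the surcharge on the standard set is at most $\max\{1/N_i,\nu_i/N_{i+1}\}=1/N_i$.

The other pieces have total size less than $3u_t$. Because $Ku_{t+g-1}=8u_t$, they all have level at least $t+g$. By (2), they weigh at most $192r^2\omega_{t+g}$. ∎

**LEMMA 3.** *The instance has no $\varepsilon$-relaxed packing.*

*Proof.* The total base weight of the pieces is
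$$B=\sum_{i<I}(N_iw_i+N_{i+1}w_{i+1})=\sum_{i<I}N_i(w_i+\nu_iw_{i+1}).$$
Each group has total surcharge 1, so the pieces weigh $B+I+1$.

Level $t$ has fewer than $3\cdot2^{r(t+1)}$ bins. Summed over these bins, the last term in Lemma 2 is less than
$$576r^2\,2^{-r(g-1)}<2^{-r(g-2)}=1/L.$$
There are $L$ levels of bins, so the stretched bins together hold weight less than $B+I+1$. ∎

**LEMMA 4.** *The instance has growth at most $2^{r+2}$.*

*Proof.* The bins of level $t$ have total size between $2^{r(t+1)}Ku_t$ and $12\cdot2^{r(t+1)}Ku_t$. Given $\sigma\le s_1$, let $t$ be the last level that has a bin of size at least $\sigma/2$.

If $t=0$, then $C(\sigma/2)\le12\cdot2^rK$ and $C(\sigma)\ge s_1>3K$.

If $t\ge1$, then $C(\sigma/2)\le24\cdot2^{r(t+1)}Ku_t$. Also $\sigma<8Ku_t=Ku_{t-1}$, so $C(\sigma)$ counts all of level $t-1$ and is at least $8\cdot2^{rt}Ku_t$. ∎

Together, these lemmas give the following result.

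**THEOREM 2.** *Let $g\ge4$ and $20\le r\le8^g/60$ be integers, and let $L=2^{r(g-2)}$. There is an $(L-1)$-locally feasible instance, with $2rL$ distinct bin sizes and growth at most $2^{r+2}$, that has no $(8^{-g}/32)$-relaxed packing. Enlarging its bins of any one size by a factor $1+8^{-g}$ makes it truly feasible.*

To obtain the lower bound in Theorem 1, take the largest $g$ with $32\cdot8^g\le1/\varepsilon$, and let
$$r=\min\{\lfloor\log\rho\rfloor-2,\ \lfloor8^g/60\rfloor\}.$$
Then $g\ge4$, $r\ge20$, and $h(\varepsilon,\rho)\ge2^{r(g-2)}=(1/\varepsilon)^{\Omega(\mu)}$. Moreover $8^{-g}<256\varepsilon$, which gives the example described in the abstract.

The choice $r=20$ is also informative. It gives $L=\Theta(\log m)$ with $\varepsilon=(\log m)^{-\Theta(1)}$. On these instances the bound $O(\log(m/\varepsilon))$ is attained up to a constant factor.

## 4. From local packings to a relaxed packing

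We cover the scales by long overlapping windows, take a solution for each window, and pass from one solution to the next inside their overlap. There are two ways to do this. If the cumulative bin size grows moderately throughout the overlap, we interpolate slowly. If it jumps at some point, we switch there. In that case a sensitivity theorem bounds the disturbance in terms of the bins before the jump, and the bins at the jump absorb it.

Let $\varepsilon\le1/2$, let $k$ be the least power of two with $k\ge16/\varepsilon$, and put $\gamma=1/k$. Scale all sizes by a power of two so that $1/2\le s_1<1$. For each integer $t$, *interval $t$* is $[\gamma^{t+1},\gamma^t)$, a union of $\log k$ octaves. The bins with sizes in interval $t$ form *stage $t$*.

The *grid* consists of the numbers $a2^e$, where $a$ and $e$ are integers and $k\le a<2k$. It has $k$ points in each octave, and its points in interval $t$ are multiples of $\gamma^{t+2}$. Round every piece down to the grid. This preserves its octave and preserves all $A$-packings, and undoing it costs a factor of at most $1+\gamma$. Until the proof of Theorem 3, all piece sizes are the rounded ones.

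Let $n_q$ be the number of pieces of size $q$. Let $V_t$ be the total size of the pieces in intervals at most $t$, and let $C_t=C(\gamma^{t+1})$ be the total size of the bins in stages at most $t$. Then $C_t=0$ for $t<0$, and $C_t\ge1/2$ for $t\ge0$.

A *plan* for stage $t$ gives each bin of that stage a multiset of grid numbers from intervals $t$ and $t+1$. The plan is *true* if the sum in each bin $i$ is at most $s_i$, and *loose* if it is at most $(1+14\gamma)s_i$. We write $x_t$ both for a plan and for its count vector, in which $x_t(q)$ is the total number of occurrences of $q$. Put $\|v\|=\sum_q q\,|v(q)|$.

The *conditions at $t$* are
$$x_{t-1}(q)+x_t(q)\le n_q\quad\text{for each grid number }q\text{ in interval }t,\tag{3}$$
$$\sum_{q\ge\gamma^{t+1}}q\,\bigl(x_{t-1}(q)+x_t(q)\bigr)\ge V_t-C_{t-2}.\tag{4}$$
The *defect* $e_t(x_{t-1},x_t)$ is the amount by which (4) is violated, plus the sum over $q$ of $q$ times the amount by which (3) is violated. It is a convex function of the two vectors. Adding a vector $v$ to either argument changes it by at most $\|v\|$.

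A *local solution on $[a,b]$* consists of true plans for stages $a,\dots,b$ with zero defect at $a+1,\dots,b$.

**LEMMA 5.** *If $A$ contains all octaves of intervals $a,\dots,b+1$, then an $A$-packing yields a local solution on $[a,b]$.*

*Proof.* For each bin of stage $t\in[a,b]$, record its pieces from intervals $t$ and $t+1$. These pieces are whole, and (3) is clear. Pieces from intervals at most $t$ can use only stages at most $t$. The left side of (4) is the part of their volume that lies in stages $t-1$ and $t$, and the remainder is at most $C_{t-2}$. ∎

**LEMMA 6.** *If there are loose plans for all stages with $e_t\le\gamma C_{t-2}$ for every $t$, then the pieces can be packed with load at most $(1+14\gamma)s_i$ in each bin $i$.*

*Proof.* Delete surplus occurrences until (3) holds everywhere, and replace the remaining occurrences by actual pieces. Condition (4) at $t$ is now violated by at most $e_{t-1}+e_t\le2\gamma C_{t-2}$.

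Place the other pieces in nonincreasing order of size. A piece from interval $t$ goes into any bin $i$ of stage at most $t-2$ whose current load is less than $(1+2\gamma)s_i$.

To see that such a bin exists, note that these stages so far hold only pieces from intervals at most $t$. None of those pieces is counted on the left side of (4). Their total size, together with that of the current piece, is therefore at most $(1+2\gamma)C_{t-2}$. The current piece is smaller than $\gamma^t\le\gamma s_i$, so the new load is at most $(1+3\gamma)s_i$. ∎

For the sensitivity argument we need a description of plans by a matrix with small subdeterminants. A *slot* is a grid number. A *cut* replaces a slot $w$ either by one smaller slot, or by two slots whose sum is at most $w$. Let $\hat s_i$ be the least grid number that is at least $(1+12\gamma)s_i$, so that $\hat s_i\le(1+14\gamma)s_i<2s_i$. The next lemma is essentially [J2, Lemma 3.3]; we include the short proof.

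**LEMMA 7.** *Every nonempty multiset of grid numbers with sum at most $s_i$ can be obtained from the slot $\hat s_i$ by cuts.*

*Proof.* We construct the cuts in reverse. If $k\le a,a'<2k$ have the same parity, then $a2^e+a'2^e$ is on the grid. Merge such pairs until each octave contains at most two numbers. Call the remaining numbers $q_1\le q_2\le\cdots$. Their partial sums satisfy $\sigma_l\le6q_l$.

Put $z_1=q_1$, and let $z_l$ be $z_{l-1}+q_l$ rounded up to the grid. We claim that $z_l\le(1+12\gamma)\sigma_l$. Inductively, $z_{l-1}+q_l\le2\sigma_l\le12q_l$, so the rounding adds at most $12\gamma q_l$, and the claim follows. In particular, the last $z_l$ is at most $\hat s_i$. ∎

The *slot system* of stage $t$ has a nonnegative integer variable $z_t(q)$ for each grid number $q$ in intervals $t$ and $t+1$. It also has one for each cut whose slots all lie in $[\gamma^{t+2},2\gamma^t)$. For each grid number $w$ in this range it has the constraint
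$$z_t(w)+\#\{\text{cuts applied to }w\}-\#\{\text{slots }w\text{ produced}\}\le\#\{i\text{ in stage }t:\hat s_i=w\},$$
where $z_t(w)=0$ for $w\ge\gamma^t$.

By Lemma 7, the count vector of every true plan extends to a solution. Conversely, every solution gives a loose plan with count vector $z_t$. To find it, perform the cuts in decreasing order of $w$, and assign $z_t(w)$ of the uncut slots $w$ to the bins from which they descend.

We use the following case of the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [CGST].

> Let $G$ be an integer matrix with $N$ columns, whose subdeterminants are at most $\Delta$ in absolute value. Suppose that $Gz\le b$ and $Gz\le b'$ both have integer solutions. Then for each integer solution $z$ of the first system there is an integer solution $z'$ of the second with $\|z-z'\|_\infty\le N\Delta(\|b-b'\|_\infty+2)$.

**LEMMA 8.** *There is a number $R=k^{O(k)}$, depending only on $k$, with the following property. If $t\ge1$ and $x,y$ are local solutions on $[t-1,t+1]$, then there are loose plans $z_t,z_{t+1}$ such that*
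$$e_t(x_{t-1},z_t)=e_{t+1}(z_t,z_{t+1})=0\quad\text{and}\quad\|z_{t+1}-y_{t+1}\|\le\gamma R\,C_{t-1}.$$

*Proof.* Combine the slot systems of stages $t$ and $t+1$ with the conditions at $t$ and $t+1$. Regard the count vector of stage $t-1$ as part of the right-hand side. Divide the two rows of the form (4) by $\gamma^{t+3}$, so that their coefficients become integers of absolute value at most $k^3$.

The resulting matrix does not depend on $t$. It has $N=k^{O(1)}$ columns and, apart from the nonnegativity constraints, $d=O(k\log k)$ rows. Outside the two rows (4), the absolute values in each column sum to at most 3. Expanding along those two rows and applying Hadamard's inequality bounds every subdeterminant by
$$\Delta=(dk^3)^2\,3^d=k^{O(k)}.$$
The nonnegativity rows do not affect this bound.

With $y_{t-1}$ on the right-hand side, the system has a solution extending $(y_t,y_{t+1})$. With $x_{t-1}$, it has one extending $(x_t,x_{t+1})$. The two right-hand sides differ in each entry by at most $D=C_{t-1}/\gamma^{t+3}$, and $D\ge1$. Hence the second system has a solution within $3N\Delta D$ of the first solution in every coordinate. For this solution,
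$$\|z_{t+1}-y_{t+1}\|\le N\gamma^{t+1}\cdot3N\Delta D=3N^2\Delta k^2\,C_{t-1}.$$
Take $R=3N^2\Delta k^3$. ∎

Suppose now that the instance has growth at most $\rho$, and set
$$Q=\min\{R,\rho^{\log k}\},\qquad M=\lceil4kQ^2\rceil,\qquad W=M+6.$$

**LEMMA 9.** *Let $a\ge0$, and let $x,y$ be local solutions on $[a,a+W]$. Then there are loose plans $z_a,\dots,z_{a+W}$ with $z_a=x_a$, $z_{a+W}=y_{a+W}$, and $e_t(z_{t-1},z_t)\le\gamma C_{t-2}$ for $a<t\le a+W$.*

*Proof.* Suppose first that $C_t>RC_{t-1}$ for some $t$ with $a<t\le a+W-2$. Use $x$ through stage $t-1$, the plans of Lemma 8 at stages $t$ and $t+1$, and $y$ afterwards. The only defect that can be nonzero is at $t+2$. It is at most $\|z_{t+1}-y_{t+1}\|\le\gamma RC_{t-1}<\gamma C_t$, as required.

Otherwise $C_t\le QC_{t-1}$ throughout this range, since the growth condition gives $C_t\le\rho^{\log k}C_{t-1}$ for $t\ge1$. Let $\alpha_t$ be 0 for $t\le a+4$, be 1 for $t\ge a+W-2$, and increase in steps of $1/M$ in between. Put $\bar z_t=(1-\alpha_t)x_t+\alpha_ty_t$.

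We first approximate $\bar z_t$ by a true plan $z_t$. If $\alpha_t$ is 0 or 1, use $x_t$ or $y_t$ itself. Otherwise, consider all ways of giving each bin $i$ of the stage a fraction $\xi_i\in[0,1]$ of its contents under $y$ and a fraction $1-\xi_i$ of its contents under $x$, so that the total count vector is $\bar z_t$. These form a nonempty polytope, defined within the cube by $2k\log k$ equations. A vertex has at most $2k\log k$ fractional coordinates. Rounding them to zero gives a true plan with
$$\|z_t-\bar z_t\|\le4k\log k\cdot\gamma^t\le\gamma^{t-2}.$$

The defect at $t$ is zero unless $a+5\le t\le a+W-2$. For such $t$, convexity shows that it would be zero if both stages were mixed exactly in the proportion $\alpha_{t-1}$. Therefore
$$e_t(z_{t-1},z_t)\le\frac{\|x_t-y_t\|}{M}+\gamma^{t-3}+\gamma^{t-2}\le\frac{2Q^2C_{t-2}}{M}+2\gamma^2\le\gamma C_{t-2}.$$
Here we used $\|x_t-y_t\|\le2C_t$, $t\ge5$ and $C_{t-2}\ge1/2$. ∎

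**THEOREM 3.** *For $0<\varepsilon\le1/2$ and $2\le\rho\le\infty$, there is an integer $H=(1/\varepsilon)^{O(\min\{\log\rho,\,1/\varepsilon\})}$ with the following property. If an instance of growth at most $\rho$ has an $A$-packing for every set $A$ of $H$ consecutive octaves, then it has an $\varepsilon$-relaxed packing.*

*Proof.* Take $H=(2W+2)\log k$. This has the stated order, since $Q=\min\{k^{O(k)},k^{\log\rho}\}$. By Lemma 5, each *window* $[(j-1)W,(j+1)W]$, for $j=0,1,2,\dots$, has a local solution $x^{(j)}$.

Apply Lemma 9 to $x^{(j)}$ and $x^{(j+1)}$ on $[jW,(j+1)W]$. Consecutive applications agree at their common stage. The defects at $t\le0$ vanish, because $x^{(0)}$ is a local solution. We thus have loose plans for all stages, with $e_t\le\gamma C_{t-2}$ for every $t$.

Apply Lemma 6 and restore the original piece sizes. Bin $i$ then has load at most $(1+\gamma)(1+14\gamma)s_i\le(1+\varepsilon)s_i$. ∎

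This completes the proof of Theorem 1. Because the windows can be tested independently, the decision problem needs no search through successive stages, even when the input is given in compact form.

**COROLLARY 2.** *Fix $\varepsilon>0$, and let the sizes and multiplicities of pieces and bins be given as binary integers. There are threshold circuits of constant depth and polynomial size that accept every instance with a truly feasible packing, and reject every instance with no $\varepsilon$-relaxed packing.*

*Proof.* We may assume that $\varepsilon\le1/2$. Take $\rho=\infty$, and accept if every window has a local solution. Lemma 5 and the proof of Theorem 3 show that this test is correct.

Only linearly many windows need testing. From two intervals beyond the smallest size onward, the conditions merely compare total piece size with total bin size.

Whether a multiset fits in a bin $i$ of stage $t$ depends only on the integer $\lfloor s_i/\gamma^{t+3}\rfloor<k^3$. For each stage of a window, introduce variables that count the bins with each such value and each admissible multiset. After (4) is divided by $\gamma^{t+2}$ and its right side is rounded up, the test is an integer program whose matrix depends only on $\varepsilon$.

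By quantifier elimination for Presburger arithmetic [P], feasibility is a fixed Boolean combination of linear inequalities and congruences in the right-hand side. That side is computed from the input by comparisons, shifts, products and iterated sums. All of these operations have threshold circuits of constant depth and polynomial size [V]. ∎

## 5. Conclusions

The dynamic program of [HS2] passes through a number of scales that grows with the instance. Theorem 3 shows that a failure by more than a factor $1+\varepsilon$ is always visible when only a bounded range of sizes is kept whole. Theorem 2 shows that the ratio between the ends of this range must be doubly exponential in $(1/\varepsilon)\log(1/\varepsilon)$, whereas a ratio of $1/\varepsilon$ suffices for identical machines.

The lower bound concerns the strength of these relaxations, not running time. The fast schemes avoid it by making their decisions at neighboring scales consistent with one another.

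We have not optimized the constants, and the example requires $\varepsilon\le2^{-17}$. It remains open to find the constant in the exponent of Theorem 1, and to determine $h(\varepsilon,\infty)$ for moderate accuracies such as $\varepsilon=1/2$.
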